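\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\Cg}{\mathbb C_g}
\newcommand{\Cb}{\mathbb C_b}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{An Exact Separation Principle for Linear Multichannel Systems\\ with Privately Chosen Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a separation principle for linear multichannel systems in which no agent's controller depends on another agent's gains. The agents know the state matrix and a fixed strongly connected graph. Each runs a strictly proper linear time-invariant controller built from its own channel matrices and gains, and may send auxiliary controller states to its neighbors. In continuous time we construct such controllers, of an order independent of the gains, whose closed loop coincides with the centralized observer-based loop up to modes with any prescribed decay rate. No condition on the plant or the gains is needed. In discrete time, with one exchange per sample, the same holds for all gains that stabilize the centralized loop. The additional modes can be placed in a disc of any radius $\rho$ with order $O(\rho^{-\ell})$, where $\ell$ is determined by the closed walks of the graph. This exponent is optimal for every plant with nonzero input matrices that carries signals between agents no faster than the network. Exchanging only state estimates does not suffice in general. The constructions are explicit, but their orders are large.
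\end{abstract}

\section{Introduction}
In a multichannel system, several agents act on one plant, each through its own input and output. Without communication, unstable fixed modes may prevent linear time-invariant (LTI) stabilization~\cite{wang1973}. With communication, it is natural to let each agent estimate the state and apply a feedback gain to its estimate. For a single controller this approach rests on the separation principle: the closed-loop poles are those of the state feedback and of the observer, and the feedback does not affect the estimation error. The classical proof uses the observer's knowledge of the entire input, which an agent does not have.

Existing designs compensate in three ways. The first is to make the feedback gains public. The observers in~\cite{wang2020,liu2023} contain the aggregate feedback matrix and have autonomous error dynamics with assignable spectrum. They are designed centrally, and \cite[Remark~1]{liu2023} considers it very unlikely that centralized design can be avoided. A weak separation principle in discrete time is studied in~\cite{savas2022}. The second way is fast consensus. In~\cite{kim2024}, each observer uses only its own input, and stability holds once the coupling gain exceeds a threshold that depends on all gains. The estimation error remains driven by the state. In discrete time, \cite{duan2023,fioravanti2024} use several consensus rounds per sample. The third way is to treat remote inputs as unknown. The nonlinear observers of~\cite{cao2025} separate estimation from control under collective strong detectability.

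Our starting point is the work of Zhao, Yang, Chen, and Parisini~\cite{zhao2026}, in which one linear observer network serves a family of undisclosed feedback gains. The family is compact, and a Hurwitz condition must hold for the coupled dynamics of the plant and the common estimation error. That work raises a basic question. Is the coupling between estimation and control unavoidable for LTI controllers when each agent knows only its own gains?

We show that it is avoidable, and determine the cost in discrete time. Throughout, the state matrix and a fixed strongly connected graph are public, the local controllers are strictly proper, and messages may be any linear functions of controller states. First, in continuous time, one local design rule reproduces the centralized loop exactly, up to modes of prescribed speed, for all channel matrices and all gains (Theorem~\ref{thm:ct}). There is no geometric condition, no bound on the gains, and no coupling threshold to agree on. Second, the same is possible in discrete time with one exchange per sample, for all gains that stabilize the centralized loop (Theorem~\ref{thm:dt}). Confining the additional modes to a disc of radius $\rho$ takes order $O(\rho^{-\ell})$ for a graph invariant $\ell$. Third, this exponent is optimal if all input matrices are nonzero and the plant offers no shortcut between agents (Theorem~\ref{thm:lower}). We also show that estimates alone are insufficient as messages (Proposition~\ref{prop:estimates}). Finally, with pairwise masks and zero initial controller states, our messages reveal the feedback gains only through their aggregate (Corollary~\ref{cor:mask}).

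The design model is that of limited model information~\cite{farokhi2013}, with communication between the controllers added. The continuous-time construction uses the internal model principle~\cite{francis1976}, as do dynamic consensus filters~\cite{bai2010} and disturbance observers~\cite{joo2016}. Here, however, no agent knows the internal model. Its coefficients are formed as signals pass from agent to agent. The discrete-time results use Whitehead's lemma~\cite{milnor1971} and the expansion of traces over closed walks~\cite{reinschke1988}.

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:ct} and~\ref{sec:dt} give the two constructions, and Section~\ref{sec:limits} treats necessity and disclosure. Examples and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:problem}
\subsection{Notation and Slow Signals}
We write $\kappa(M)$ for the spectrum of $M$, $\|M\|$ for its spectral norm, and $\adj M$ for its adjugate. The symbol $\sigma x$ means $\dot x(t)$ in continuous time and $x(t+1)$ in discrete time. The region of fast modes is
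\[
\Cg=\{s:\operatorname{Re}s<-\alpha\}\quad\text{or}\quad \Cg=\{s:|s|<\rho\},
\]
respectively, with prescribed $\alpha\ge0$ or $0<\rho\le1$. Let $\Cb=\mathbb C\setminus\Cg$ and
\[
q=\frac1{s+a},
\]
where $a=\alpha+1$ in continuous time and $a=0$ in discrete time. In both cases $-a\in\Cg$.

A signal is \emph{slow} if it is a finite linear combination of terms $t^ke^{\lambda t}$ (respectively $t^k\lambda^t$) with $\lambda\in\Cb$. The slow solutions of $\sigma z=Mz$ are those that start in the modal subspace of $M$ associated with $\Cb$. For $\mu\in\Cg$, the operator $\sigma-\mu$ is a bijection on slow signals. Hence the ring $\mathfrak R$ of real rational functions without poles in $\Cb$ acts on slow signals, with $s$ acting as $\sigma$. The element $q$ is a unit of $\mathfrak R$. A linear system with eigenvalues in $\Cg$ and a slow input has exactly one slow state trajectory. The corresponding output is its transfer matrix applied to the input.

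\subsection{Problem Formulation}
Consider the plant
\begin{equation}
\sigma x=Ax+\sum_{i=1}^NB_iu_i,\qquad y_i=C_ix,\quad i\in\mathbf N,
\label{eq:plant}
\end{equation}
with $x\in\R^n$, $\mathbf N=\{1,\dots,N\}$, and $N\ge2$. Agent $i$ chooses a feedback gain $H_i$ and an injection gain $L_i$. Its \emph{data} are $\theta_i=(B_i,C_i,H_i,L_i)$, and $\theta=(\theta_1,\dots,\theta_N)$. Put
\begin{gather*}
G_i=B_iH_i,\quad J_i=L_iC_i,\quad G=\textstyle\sum_iG_i,\quad J=\sum_iJ_i,\\
F=A+G+J,\qquad \eta=-\textstyle\sum_iL_iy_i=-Jx.
\end{gather*}
A central controller would run the observer $\sigma\xi=F\xi+\eta$ and apply $u_i=H_i\xi$. This gives the \emph{centralized loop}
\begin{equation}
\sigma\begin{bmatrix}x\\ \xi\end{bmatrix}=A_c\begin{bmatrix}x\\ \xi\end{bmatrix},\qquad
A_c=\begin{bmatrix}A&G\\-J&F\end{bmatrix}.
\label{eq:central}
\end{equation}
Its error $e=x-\xi$ obeys $\sigma e=(A+J)e$, and the eigenvalues of $A_c$ are those of $A+G$ and $A+J$.

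The agents communicate over a directed graph $\mathcal G=(\mathbf N,\mathcal E)$ without self-loops. Agent $i$ receives from $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$.

\begin{assumption}\label{ass:graph}
The graph $\mathcal G$ is fixed and strongly connected. All agents know $A$, $\mathcal G$, and $\Cg$.
\end{assumption}

Agent $i$ runs a controller
\begin{equation}
\begin{aligned}
\sigma z_i&=P_iz_i+Q_iy_i+\textstyle\sum_{j\in\mathcal N_i}R_{ij}w_j,\\
w_i&=S_iz_i,\qquad \hat x_i=T_iz_i,\qquad u_i=H_i\hat x_i,
\end{aligned}
\label{eq:controller}
\end{equation}
with message $w_i$ of fixed dimension and estimate $\hat x_i$. A \emph{local rule} specifies $P_i,Q_i,R_{ij},S_i,T_i$ as functions of $\theta_i$ and the public information. Its \emph{order} is $\nu=\sum_i\dim z_i$. Since \eqref{eq:controller} is strictly proper, no agent can relay a signal instantaneously. The observers of~\cite{zhao2026} and the fixed-gain controllers of~\cite{kim2024} have the form~\eqref{eq:controller} with $w_i=\hat x_i$. We call \eqref{eq:plant} with \eqref{eq:controller} the \emph{distributed loop}, and denote its state by $(x,z)$ and its matrix by $A_d$.

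\begin{definition}\label{def:sep}
A local rule \emph{separates at $\theta$} if $\hat x_1=\dots=\hat x_N$ along every slow solution of the distributed loop, and $(x,z)\mapsto(x,\hat x_1)$ is a bijection from these solutions onto the slow solutions of~\eqref{eq:central}.
\end{definition}

The bijection is linear and commutes with $\sigma$, so the restrictions of $A_d$ and $A_c$ to their slow modal subspaces are similar. This has two consequences.
\begin{enumerate}
\item[(S1)] The eigenvalues of $A_d$ in $\Cb$ are exactly those of $A+G$ and $A+J$ in $\Cb$, with multiplicities. In particular, $A_d$ is stable if and only if both matrices are stable.
\item[(S2)] For all initial conditions, $x-\hat x_i=e+\tilde e_i$, where $\sigma e=(A+J)e$ and $\tilde e_i$ has only modes in $\Cg$. Thus, if $\kappa(A+J)\subset\Cg$, every estimation error decays at the prescribed rate, however slowly $x$ decays.
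\end{enumerate}

A \emph{walk} of length $k$ is a sequence $i_0,\dots,i_k$ with $i_{l-1}\in\mathcal N_{i_l}\cup\{i_l\}$, so waiting is allowed. It is \emph{closed} if $i_0=i_k$. Let $\dist(j,i)$ be the least length of a walk from $j$ to $i$, and set $\tau=N^2$. Any two agents, distinct or not, are joined by a walk of length $\tau$ that visits all agents. Define
\begin{equation}
\begin{aligned}
\ell=\max\{k\ge1:\ &\text{some set of at most $k$ agents}\\
&\text{lies on no closed walk of length $k$}\},
\end{aligned}
\label{eq:ell}
\end{equation}
with $\ell=0$ if there is no such $k$. Then $\ell<\tau$, and $\ell=0$ exactly when $\mathcal G$ is complete. An undirected cycle with $N\ge4$ has $\ell=N-1$. An undirected tree with $N\ge3$ has $\ell=2N-3$. In general, $\ell<N$ if and only if $\mathcal G$ has a Hamiltonian cycle.

\section{Distributed Output Feedback in Continuous Time}\label{sec:ct}
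\subsection{Filters That No Agent Knows}
This subsection applies to both time domains. Agent $i$ has a \emph{share} $X_i\in\R^{n\times2n}$, where
\begin{equation}
X_1+\dots+X_N=[\,G\ \ J\,].
\label{eq:shares}
\end{equation}
We take $X_i=[\,G_i\ \ J_i\,]$, but the designs use only~\eqref{eq:shares}. Let $\mathfrak P$ be the ring of real polynomials in $q$ and the entries of $X_1,\dots,X_N$. The entries of $A_c$ belong to $\mathfrak P$.

A signal is \emph{held} by agent $i$ if it is a linear function of $z_i$ with coefficients known to that agent. Within the form~\eqref{eq:controller}, an agent can take linear combinations of the signals it holds and pass them through proper filters. If $v$ is held by $j\in\mathcal N_i\cup\{i\}$, agent $i$ can also add a state $v'$ with $\sigma v'=-av'+v$, and then holds $qv$. We call this a \emph{step}. In the same way, agent $i$ holds $qL_iy_i$. The output of a step is a state, so a feedback path containing a step creates no algebraic loop.

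\begin{lemma}\label{lem:route}
Let $p$ be a matrix over $\mathfrak P$ that has public coefficients and is divisible by $q^\tau$. Let $h_l$ be a proper scalar filter chosen by agent $l$, possibly $h_l=1$. If agent $j$ holds $v$, then any agent $i$ can be made to hold $h_1\cdots h_N\,pv$. The added states have eigenvalues at $-a$ and at the poles of the $h_l$. Their number is bounded in terms of $n$, $N$, the size and degree of $p$, and the orders of the $h_l$.
\end{lemma}
\begin{proof}
Write $p$ as a sum of terms $q^kP\,m_1(X_1)\cdots m_N(X_N)$ with $k\ge\tau$, constant matrices $P$, and monomials $m_l$. For each term, pass $v$ by steps along a walk of length $k$ from $j$ to $i$ that visits all agents. At its first visit, agent $l$ multiplies the signal by $m_l(X_l)$ and applies $h_l$. Scalar filters commute, so agent $i$ obtains $q^k\prod_l(h_lm_l)\,v$. It multiplies by $P$ and sums over the terms. The states form a cascade, which gives the stated eigenvalues.
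\end{proof}

The same procedure produces $q^kmv$ along any walk of length $k$, provided that the monomial $m$ involves only agents on that walk.

\subsection{Observer--Controller Design}
Let $\bar F=F+aI$. The central observer can be written as $\xi=q(\bar F\xi+\eta)$. Its right-hand side has relative degree one, which is too low for Lemma~\ref{lem:route}. We therefore insert a scalar filter $\psi$ of relative degree at least $\tau$, chosen to act as the identity on the slow modes of $A_c$.

For $Y\in\mathbb C^{2n\times2n}$, define
\begin{align*}
g(Y)&=1-\det(I-Y),\\
\Phi(Y)&=(1+g+\dots+g^{\tau-1})\,EY\adj(I-Y),
\end{align*}
where $E=\diag(0_{n\times n},I_n)$. The entries of $\Phi$ are polynomials in the entries of $Y$, with no constant term and with degree at most $r=2n\tau$. Hence there is $K_1\ge1$, depending only on $n$ and $N$, such that
\begin{equation}
\|\Phi(Y)\|\le K_1\max\{\|Y\|,\|Y\|^r\}.
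\label{eq:Phi}
\end{equation}
From now on, $Y=q(A_c+aI)$ and $g=g(Y)$. Thus $g\in\mathfrak P$ is divisible by $q$.

Fix a public tolerance $0<\varepsilon<1$. Agent $i$ computes
\begin{equation}
\begin{gathered}
\gamma_i=\frac{K_1\tau^{rN}}{\varepsilon}\bigl(\|A\|+a+3N\|X_i\|\bigr),\\
\phi_i=\frac{\gamma_i}{s+a+\gamma_i},\qquad h_i=(1-\phi_i^\tau)^r .
\end{gathered}
\label{eq:h}
\end{equation}
With $h=h_1\cdots h_N$, the estimates are
\begin{equation}
\hat x_i=\psi\,q\,(\bar F\hat x_1+\eta),\qquad \psi=1-h\,(1-g^\tau),
\label{eq:observer}
\end{equation}
for every $i\in\mathbf N$, including $i=1$.

To realize~\eqref{eq:observer}, note that $1-h_l$ is a multiple of $\phi_l^\tau$ by a polynomial in $\phi_l$. Hence $\tilde h_l=q^{-\tau}(1-h_l)$ is proper, with its only pole at $-a-\gamma_l$. Telescoping $1-h$ gives
\[
\psi=h\,g^\tau+\sum_{l=1}^Nh_1\cdots h_{l-1}\tilde h_l\,q^\tau .
\]
Each summand is a product of local proper filters and an element of $\mathfrak P$ divisible by $q^\tau$. Agent $1$ holds $\hat x_1$, and agent $j$ holds $qL_jy_j$. Applying Lemma~\ref{lem:route} to each summand, each source signal, and each destination $i$ yields a local rule.

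\subsection{Closed-Loop Analysis}
\begin{theorem}\label{thm:ct}
Consider~\eqref{eq:plant} in continuous time under Assumption~\ref{ass:graph}, with any $\alpha\ge0$. The local rule \eqref{eq:h}--\eqref{eq:observer} separates at every $\theta$, and its order is bounded by a function of $n$ and $N$. Moreover, if a disturbance $d$ is added to the right-hand side of the state equation, the transfer matrix from $d$ to $\col(x,\hat x_i)$ is
\begin{equation}
(sI-A_c)^{-1}(I+\Delta)^{-1}\col(I_n,0),
\label{eq:recovery}
\end{equation}
where $\Delta$ has entries in $\mathfrak R$ and $\|\Delta(s)\|\le\varepsilon$ on $\Cb$.
\end{theorem}
\begin{proof}
The bound on the order follows from Lemma~\ref{lem:route}. Open the network at $\hat x_1$. What remains is a linear system with inputs $x$ and $\hat x_1$, whose eigenvalues $-a$ and $-a-\gamma_l$ lie in $\Cg$. Along a slow solution, $z$ is therefore determined by $(x,\hat x_1)$, and all estimates agree by~\eqref{eq:observer}. The plant equation becomes $x=q((A+aI)x+G\hat x_1)$. Hence slow solutions correspond bijectively to slow pairs $(x,\hat x_1)$ satisfying
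\[
\Gamma\col(x,\hat x_1)=0,\qquad \Gamma=I-\diag(I_n,\psi I_n)\,Y .
\]
We have $\Gamma=(I-Y)+(1-\psi)EY$ and
\[
(1-\psi)I=h\,(1+g+\dots+g^{\tau-1})\adj(I-Y)\,(I-Y).
\]
Since $I-Y=q(sI-A_c)$, it follows that
\begin{equation}
\Gamma=q\,(I+\Delta)(sI-A_c),\qquad \Delta=h\,\Phi(Y).
\label{eq:factor}
\end{equation}
The entries of $\Delta$ lie in $\mathfrak R$. We now bound $\Delta$.

Let $s\in\Cb$, so that $\operatorname{Re}(s+a)>0$. Then $|\phi_i|\le1$ and
\[
|1-\phi_i^\tau|\le\tau|1-\phi_i|\le\tau\min\{1,|s+a|/\gamma_i\}.
\]
Put $\gamma=\max_i\gamma_i$ and $\beta=|s+a|/\gamma$. Use the second entry of the minimum, when it is the smaller one, for an agent attaining $\gamma$, and use the first entry for all other agents. This gives
\begin{equation}
|h(s)|\le\tau^{rN}\min\{1,\beta\}^r .
\label{eq:hbound}
\end{equation}
By \eqref{eq:central} and~\eqref{eq:shares},
\begin{align*}
\|A_c+aI\|&\le\|A\|+a+\sqrt2\,(\|G\|+\|J\|)\\
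&\le\|A\|+a+3N\max_i\|X_i\|.
\end{align*}
Thus $\varepsilon_0=\|A_c+aI\|/\gamma$ satisfies $\varepsilon_0\le\varepsilon/(K_1\tau^{rN})<1$, and $\|Y\|=\varepsilon_0/\beta$. Considering $\beta\le1$ and $\beta\ge1$ separately, we obtain
\[
\min\{1,\beta\}^r\max\{\varepsilon_0/\beta,(\varepsilon_0/\beta)^r\}\le\varepsilon_0 .
\]
With \eqref{eq:Phi} and~\eqref{eq:hbound}, this yields $\|\Delta(s)\|\le K_1\tau^{rN}\varepsilon_0\le\varepsilon$.

Consequently, $\det(I+\Delta)$ has no zero in $\Cb$, and $q(I+\Delta)$ is invertible over $\mathfrak R$. By~\eqref{eq:factor}, a slow pair is annihilated by $\Gamma$ if and only if it solves~\eqref{eq:central}. This proves separation.

With a disturbance and zero initial conditions, the Laplace transforms of the estimates agree and satisfy $\Gamma\col(x,\hat x_1)=q\col(d,0)$. Then \eqref{eq:factor} gives~\eqref{eq:recovery}.
\end{proof}

\begin{remark}
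The two factors of $1-\psi$ have different roles. The factor $1-g^\tau$ contains the characteristic polynomial of $A_c$ and makes the separation exact. The factor $h$ is small wherever one of its local factors is small. The agent with the largest share therefore supplies the bandwidth for the whole network, although nobody knows which agent that is. In~\eqref{eq:recovery}, $\Delta$ acts outside the centralized loop, so $\varepsilon$ need not shrink with the stability margin of $A_c$.
\end{remark}

\section{Observer--Controller Synthesis in Discrete Time}\label{sec:dt}
In discrete time $q$ is the unit delay, and the bandwidth cannot be raised. We instead reduce the effect of the unknown gains to one scalar power series, whose coefficients are bounded over all stabilizing gains. In this section, $\equiv$ denotes congruence modulo $q^{2\tau}$ of formal power series in $q$ with coefficients polynomial in the shares.

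\subsection{Reduction to a Scalar Series}
We first remove the need for recent measurements. Define
\begin{align*}
g_A&=1-\det(I-qA),\\
W&=(1+g_A+\dots+g_A^{4\tau-1})\adj(I-qA),\\
D&=I-qF+q^2JWG,\qquad b=q^{-2\tau}g_A^{4\tau}.
\end{align*}
All entries lie in $\mathfrak P$, and $b\equiv0$. Also $W(I-qA)=(1-g_A^{4\tau})I$. Suppose that slow signals satisfy the plant equation $(I-qA)x=qG\hat x$. Multiplying it by $-JW$ gives $(1-g_A^{4\tau})\eta=-qJWG\hat x$, and hence
\begin{equation}
D\hat x-q^{2\tau+1}b\,\eta=(I-qF)\hat x-q\eta .
\label{eq:youla}
\end{equation}
The central observer may thus be replaced by $D\hat x=q^{2\tau+1}b\,\eta$.

Since $W\equiv(I-qA)^{-1}$, the Schur complement formula gives $\det D\equiv\delta$, where
\begin{equation}
\delta=\frac{\det(I-qA_c)}{\det(I-qA)}=\exp\Bigl(-\sum_{k\ge1}c_kq^k\Bigr)
\label{eq:delta}
\end{equation}
and $c_k=(\tr A_c^k-\tr A^k)/k$. The coefficient $c_k$ has degree at most $k$ in the shares. Set
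\[
c=c_1q+\dots+c_\ell q^\ell,
\]
with $c=0$ if $\ell=0$.

\begin{lemma}\label{lem:algebra}
(i) There is a matrix $U$ over $\mathfrak P$ with $\det U=1$ and $UD\equiv\diag(\delta,1,\dots,1)$.

(ii) There is a finite product $\pi=\prod_\mu(1-m_\mu q^{k_\mu})$ with $e^c\delta\equiv\pi$. Here each $m_\mu$ is a real multiple of a monomial in the shares, and the agents it involves lie on a closed walk of length $k_\mu\ge1$.
\end{lemma}
\begin{proof}
(i) In the ring $\mathfrak P/(q^{2\tau})$, every element congruent to $1$ modulo $q$ is a unit. The matrix $D$ is congruent to $I$ modulo $q$. Gauss--Jordan elimination by row additions preserves this property, and so reduces $D$ to $\diag(\delta_1,\dots,\delta_n)$ with units $\delta_l$ whose product is $\delta$. For a unit $u$, Whitehead's identity~\cite{milnor1971} states that $\diag(u,u^{-1})=V(u)V(-1)$, where
\[
V(u)=\begin{bmatrix}1&u\\0&1\end{bmatrix}\begin{bmatrix}1&0\\-u^{-1}&1\end{bmatrix}\begin{bmatrix}1&u\\0&1\end{bmatrix}.
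\]
Applying it to rows $1$ and $l$ with $u=\delta_l$, for $l=2,\dots,n$, we reach $\diag(\delta,1,\dots,1)$ by row additions alone. Lift each multiplier to $\mathfrak P$, and let $U$ be the product of the resulting elementary matrices.

(ii) The series $1+\sum_{k>\ell}p_kq^k$ with $\deg p_k\le k$ form a multiplicative group. By~\eqref{eq:delta}, it contains $e^c\delta$. Let $p_kq^k$ be the lowest nonconstant term of an element, and expand $p_k=-\sum_\mu m_\mu$ into monomial terms. Division by $\prod_\mu(1-m_\mu q^k)$ removes this term and stays in the group. Repeating for $k=\ell+1,\dots,2\tau-1$ produces $\pi$. Each $m_\mu$ involves at most $k_\mu$ agents, and $k_\mu>\ell$. By~\eqref{eq:ell}, these agents lie on a closed walk of length $k_\mu$.
\end{proof}

\subsection{Choice of the Additional Modes}
We replace $e^c$ by a polynomial that has no slow zeros. Define the public constants
\[
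R=\rho^{-\ell}\sum_{k=1}^{\ell}\frac{2n+|\tr A^k|}{k},\qquad M=1+\lceil4R/\tau\rceil,
\]
and let
\[
\omega=\sum_{j=0}^{2\tau M-1}\frac{c^j}{j!},\qquad \Omega=\diag(\omega,1,\dots,1)\,U .
\]

\begin{lemma}\label{lem:zeros}
If $A+G$ and $A+J$ have spectral radius at most one, then $\Omega$ is invertible over $\mathfrak R$.
\end{lemma}
\begin{proof}
We have $|\tr A_c^k|\le2n$ for all $k$. On $\Cb$ we have $|q|\le1/\rho$, and hence $|c|\le R$. Put $m=2\tau M$. Then $m>8R\ge e^2R$, so
\begin{align*}
|e^c-\omega|&\le e^R\frac{R^m}{m!}\le e^R\Bigl(\frac{eR}{m}\Bigr)^m\\
&\le e^{R-m}<e^{-R}\le|e^c| .
\end{align*}
Therefore $\det\Omega=\omega$ has no zero in $\Cb$.
\end{proof}

\subsection{Realization and Closed-Loop Analysis}
Let $\Pi=\diag(\pi,1,\dots,1)$. Agent $1$ holds a signal $v\in\R^n$, and the network consists of three parts.

\emph{1) Collection and broadcast.} By Lemma~\ref{lem:route}, agent $1$ holds $\bar\eta=q^{\tau+1}\eta$, and each agent $i$ holds its estimate $\hat x_i=q^\tau v$.

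\emph{2) Feedforward part.} Agent $1$ holds
\begin{equation}
f=q^{-\tau}\bigl[(\Pi-\Omega D)v+b\,\Omega\bar\eta\bigr].
\label{eq:f}
\end{equation}
To generate $f$ with $O(M)$ states, put $\omega_m=\sum_{j=0}^{2\tau-1}c^j/(2\tau m+j)!$ and
\begin{align*}
\Omega_0&=\diag(\omega_0,1,\dots,1)\,U,\\
\Omega_m&=\diag(\omega_m,0,\dots,0)\,U,\qquad 1\le m<M .
\end{align*}
Then $\Omega=\sum_{m=0}^{M-1}c^{2\tau m}\Omega_m$. With $\zeta_1=\col(v,\bar\eta)$ and $\zeta_{m+1}=c^{2\tau}\zeta_m$, we have
\begin{align*}
f={}&q^{-\tau}\bigl[\,\Pi-\Omega_0D\ \ \ b\,\Omega_0\,\bigr]\zeta_1\\
&+\sum_{m=1}^{M-1}q^{-\tau}c^{2\tau}\Omega_m\bigl[\,-D\ \ \ bI\,\bigr]\zeta_m .
\end{align*}
Since $\omega_0\equiv e^c$, Lemma~\ref{lem:algebra} gives $\Pi-\Omega_0D\equiv0$. Also $b\equiv0$ and $c^{2\tau}\equiv0$. Thus every matrix multiplying some $\zeta_m$, in the recursion or in $f$, lies over $\mathfrak P$ and is divisible by $q^\tau$. Its degree is bounded independently of $m$ and $\rho$. At most $2M$ applications of Lemma~\ref{lem:route}, each of bounded order, therefore generate $f$ at agent $1$.

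\emph{3) Recursive part.} For each factor of $\pi$, fix a closed walk as in Lemma~\ref{lem:algebra}(ii) and an agent $i_\mu$ on it. Pass $f$ by steps around a closed walk of length $\tau$ that starts at agent $1$ and visits all agents. At the first visit to $i_\mu$, the first component $f_{\rm in}$ of the travelling signal is replaced by
\begin{equation}
f_{\rm out}=f_{\rm in}+m_\mu q^{k_\mu}f_{\rm out}.
\label{eq:loop}
\end{equation}
The last term is generated by sending $f_{\rm out}$ around the closed walk of that factor. Several factors at one agent are applied in succession. The signal that returns to agent $1$ is $v$. This part does not depend on $\rho$.

\begin{theorem}\label{thm:dt}
Consider~\eqref{eq:plant} in discrete time under Assumption~\ref{ass:graph}, with any $0<\rho\le1$. The local rule above separates at every $\theta$ for which $A+G$ and $A+J$ have spectral radius at most one. Its order satisfies
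\[
\nu\le K_2\,\rho^{-\ell},
\]
where $K_2$ depends only on $A$ and $\mathcal G$.
\end{theorem}
\begin{proof}
The order is at most a constant multiple of $M$, and $M=O(\rho^{-\ell})$.

On slow signals, a step is inverted by $q^{-1}$, and \eqref{eq:loop} reads $f_{\rm in}=(1-m_\mu q^{k_\mu})f_{\rm out}$. Follow the walk of part~3 backward from $v$. For any slow $v$, this determines all signals and states of part~3 uniquely, and requires its input to be $f=q^{-\tau}\Pi v$. No stability of the recursions~\eqref{eq:loop} is used here. Parts~1 and~2 are cascades of delays, so their slow states are determined by $(x,v)$. All estimates equal $\hat x=q^\tau v$.

Comparing $f=q^{-\tau}\Pi v$ with~\eqref{eq:f}, we see that slow solutions correspond bijectively to slow pairs $(x,v)$ satisfying
\[
(I-qA)x=qG\hat x,\qquad \Omega\,(Dv-b\bar\eta)=0 .
\]
By Lemma~\ref{lem:zeros}, the second equation is equivalent to $Dv=b\bar\eta$, that is, to $D\hat x=q^{2\tau+1}b\,\eta$. Given the first equation, \eqref{eq:youla} turns this into $(I-qF)\hat x=q\eta$. These are the equations~\eqref{eq:central} for $(x,\hat x)$. The map $v\mapsto\hat x$ is a bijection on slow signals, which completes the proof.
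\end{proof}

\begin{remark}\label{rem:public}
If agent $1$ knew $G$ and $J$, it could run $v=(I-D)v+b\bar\eta$ by itself. By the same proof, one controller of fixed order would then separate for every $\rho$. Any growth of the order as $\rho\to0$ is therefore a cost of local design.
\end{remark}

\section{Necessity and Disclosure}\label{sec:limits}
\subsection{A Matching Lower Bound}
An agent can also reach another one through the plant, along the path $z_j\to x\to\dots\to x\to z_i$. We say that the plant \emph{has no shortcuts} if
\begin{equation}
C_iA^mB_j=0\quad\text{whenever}\quad 2\le m+2<\dist(j,i).
\label{eq:noshort}
\end{equation}
This holds for every plant if $\mathcal G$ has diameter at most two. It also holds if each agent actuates and measures its own subsystem and the subsystems are coupled only along $\mathcal G$. Write $H=\col(H_1,\dots,H_N)$.

\begin{theorem}\label{thm:lower}
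Consider discrete time under Assumption~\ref{ass:graph}, and let $\mathcal G$ be not complete. Fix a plant with all $B_i\ne0$, injection gains $L_i$, and a set $\mathcal H$ of feedback gains with nonempty interior. Let $k=\ell$ if the plant has no shortcuts, and $k=2$ otherwise. There is $K_3>0$ such that, for every $\rho\in(0,1]$, any local rule that separates for all $H\in\mathcal H$ with order at most $\nu$ satisfies
\[
\nu\ge K_3\,\rho^{-k}-3n .
\]
\end{theorem}
\begin{proof}
If the plant has no shortcuts, choose a set $\mathbf S$ of at most $\ell$ agents that lies on no closed walk of length $\ell$. Otherwise choose $\mathbf S=\{i,j\}$ with $i\ne j$ and $(j,i)\notin\mathcal E$. In both cases $|\mathbf S|\le k$.

Index the blocks of $A_d$ by $\{0\}\cup\mathbf N$, where $0$ stands for the plant. The blocks are
\begin{gather*}
(A_d)_{00}=A,\quad (A_d)_{0j}=B_jH_jT_j,\quad (A_d)_{i0}=Q_iC_i,\\
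(A_d)_{ii}=P_i,\qquad (A_d)_{ij}=R_{ij}S_j\ \ (j\in\mathcal N_i),
\end{gather*}
and all others vanish. Expand $\tr A_d^k$ over cyclic index sequences of length $k$. Because the rule is local, each term depends only on the gains of the agents in its sequence.

We claim that a term whose sequence contains all of $\mathbf S$ is zero. In the second case, such a term contains $(A_d)_{ij}=0$. In the first case, rotate the sequence so that it starts at an agent. A segment $j,0,\dots,0,i$ of length $m+2$ contributes the factor $C_iA^mB_j$. If the term is nonzero, \eqref{eq:noshort} allows each such segment to be replaced by a walk in $\mathcal G$ of the same length. This places $\mathbf S$ on a closed walk of length $\ell$, a contradiction.

Choose $p\in\R^n$ with $p^\top B_i\ne0$ for all $i$, and vectors $v_i$ with $p^\top B_iv_i=1$. Let $H^0$ be an interior point of $\mathcal H$. For $t\in\R^{\mathbf S}$ and $\mathbf T\subseteq\mathbf S$, define $H^{\mathbf T}$ by adding $t_iv_ip^\top$ to $H_i^0$ for each $i\in\mathbf T$. For a function $\varphi$ of the gains, put
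\[
\partial\varphi=\sum_{\mathbf T\subseteq\mathbf S}(-1)^{|\mathbf S\setminus\mathbf T|}\varphi(H^{\mathbf T}).
\]
This difference annihilates every function that is independent of some $H_i$ with $i\in\mathbf S$. By the claim, $\partial\tr A_d^k=0$.

On the other hand, $\tr A_c^k=\tr(A+G)^k+\tr(A+J)^k$, and the last term is constant. At $H^{\mathbf S}$, the part of degree $k$ in $t$ is
\[
\tr\Bigl(\sum_{i\in\mathbf S}t_iB_iv_ip^\top\Bigr)^k=\Bigl(\sum_{i\in\mathbf S}t_i\Bigr)^k .
\]
The difference $\partial$ retains exactly the monomials that contain every $t_i$. Since $k\ge|\mathbf S|$, the polynomial $\partial\tr A_c^k$ is nonzero. Fix $t$ such that $\partial\tr A_c^k\ne0$ and all $H^{\mathbf T}$ lie in $\mathcal H$. This choice does not depend on $\rho$ or on the rule.

By (S1), $A_d$ and $A_c$ have the same eigenvalues in $\Cb$. Together they have at most $\nu+3n$ other eigenvalues, all of modulus less than $\rho$. Therefore $|\tr A_d^k-\tr A_c^k|\le(\nu+3n)\rho^k$ at each $H^{\mathbf T}$, and
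\begin{equation}
|\partial\tr A_c^k|\le2^{|\mathbf S|}(\nu+3n)\rho^k .
\label{eq:lower}
\end{equation}
The result follows with $K_3=2^{-|\mathbf S|}|\partial\tr A_c^k|$.
\end{proof}

Consider a stabilizable plant with all $B_i\ne0$ and with $A+J$ Schur stable. Theorems~\ref{thm:dt} and~\ref{thm:lower} show that the least order serving all stabilizing $H$ stays bounded as $\rho\to0$ if and only if $\mathcal G$ is complete. If the graph is not complete and the plant has no shortcuts, this order is $\Theta(\rho^{-\ell})$. Restricting $H$ to a small ball of stabilizing gains does not lower the exponent.

\subsection{Exchanging Only Estimates}
Both constructions send auxiliary signals. The next result shows that some such signals are needed.

\begin{proposition}\label{prop:estimates}
In either time domain, let a local rule with $w_j=\hat x_j$ for all $j$ separate at $\theta$. Then, for every $i$,
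\[
\kappa(A+G)\cap\Cb\subseteq\kappa\Bigl(P_i+\bigl(Q_iC_i+\textstyle\sum_{j\in\mathcal N_i}R_{ij}\bigr)T_i\Bigr).
\]
If some $B_j\ne0$, no such rule separates on a neighborhood of a gain $H$ for which $\kappa(A+G)$ lies in the interior of $\Cb$.
\end{proposition}
\begin{proof}
Let $\lambda\in\Cb$ be an eigenvalue of $A+G$. The complexified loop~\eqref{eq:central} has a nonzero solution with $x=\xi$ and $\sigma x=\lambda x$. By Definition~\ref{def:sep}, the distributed loop has a solution with $\sigma z=\lambda z$ and $\hat x_j=x$ for all $j$. Substituting $w_j=x=T_iz_i$ into~\eqref{eq:controller} shows that $z_i\ne0$ is an eigenvector of the displayed matrix, with eigenvalue $\lambda$.

That matrix depends only on $\theta_i$. Take $i\ne j$ and vary $H_j$ slightly. The eigenvalues of $A+G$ stay in $\Cb$, and so would stay in a fixed finite set. But $\tr(A+G)$ takes infinitely many values.
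\end{proof}

Thus, with estimates as the only messages, each agent's controller must contain the slow closed-loop poles in advance. This is why the linear estimate-exchanging schemes of~\cite{kim2024,zhao2026} do not separate on such neighborhoods, whereas those with a public $G$ can~\cite{wang2020,liu2023}.

\subsection{What the Messages Reveal}
So far, privacy has meant that no agent needs another's data for its design. The messages do depend on the shares. This dependence can be hidden by the zero-sum masks used in private averaging~\cite{gupta2017}. Suppose that the endpoints of each link $(i,l)\in\mathcal E$ share a secret constant matrix $Z_{il}\in\R^{n\times n}$, and use
\begin{equation}
X_i=\Bigl[\,G_i+\!\sum_{(i,l)\in\mathcal E}\!Z_{il}-\!\sum_{(l,i)\in\mathcal E}\!Z_{li}\quad J_i\,\Bigr].
\label{eq:masked}
\end{equation}
These shares satisfy~\eqref{eq:shares}, so Theorems~\ref{thm:ct} and~\ref{thm:dt} remain valid.

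\begin{corollary}\label{cor:mask}
Use either construction with the shares~\eqref{eq:masked} and with $z(0)=0$. Let $\mathbf K\subset\mathbf N$ be a possibly empty coalition whose complement induces a weakly connected subgraph. Suppose that $\theta'$ differs from $\theta$ only in $(B_j,H_j)$ for $j\notin\mathbf K$, and that $G'=G$. For any masks used with $\theta$, there are masks for $\theta'$, changed only on links with both endpoints outside $\mathbf K$, that give the same $x$, measurements, and messages for every $x(0)$.
\end{corollary}
\begin{proof}
The differences $G_j'-G_j$ vanish on $\mathbf K$ and sum to zero. The incidence matrix of a weakly connected graph maps onto the zero-sum vectors. Applying this entrywise, we can change the masks outside $\mathbf K$ so that all shares stay the same. The matrices $P_i,Q_i,R_{ij},S_i,T_i$ depend only on $X_i$ and $L_i$, so they are unchanged too.

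With $z(0)=0$, all estimates are zero-state responses of one transfer matrix to the same inputs, and hence coincide. The plant equation is then $\sigma x=Ax+G\hat x_1$. A solution for $\theta$ is therefore also a solution for $\theta'$.
\end{proof}

Even a coalition that observes every link and every sensor cannot distinguish these two cases. Disclosure of the aggregate itself is inherent. If a rule separates and $\kappa(A+J)\subset\Cg$, the slow part of each estimate obeys $\sigma\xi=(A+G)\xi$, and so reveals $G$ along that trajectory. In particular, the corollary does not protect $G_j$ when the images of the input matrices are known and independent, since $G$ then determines every $G_j$.

\section{Examples}\label{sec:example}
Both examples use a scalar plant and the undirected path $1$--$2$--$3$, with $B_1=B_2=B_3=1$, $C_2=1$, and $C_1=C_3=0$.

In continuous time, take $A=1$, $L_2=-3$, and $H=\col(k,-2,-k)$. The centralized poles are $-1$ and $-2$ for every $k$. Now use the observers of~\cite{zhao2026} or~\cite{kim2024} with any fixed coupling and injection gains. As $k\to\infty$, the matrix $A_d/k$ tends to a triangular matrix with diagonal $(0,1,0,-1)$ or $(0,3,0,-3)$, respectively. Both loops therefore become unstable. By Theorem~\ref{thm:ct} with $\alpha=3$, our rule gives the poles $-1$ and $-2$ exactly, for every $k$, and all other poles have real part less than $-3$. The controller of agent $2$ does not depend on $k$.

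In discrete time, take $A=0$ and $L_i=0$, and let each agent choose $H_i\in\{-\frac14,\frac14\}$. Here $\ell=3$ and the plant has no shortcuts. The mixed difference of $(H_1+H_2+H_3)^3$ over the eight choices equals $3/4$. The argument leading to~\eqref{eq:lower} gives
\[
\nu\ge\tfrac{3}{32}\rho^{-3}-3 .
\]
For $\rho=0.1$, every separating local rule thus needs at least $91$ states for one of these choices. Theorem~\ref{thm:dt} attains the cubic growth. If the link $1$--$3$ is added, then $\ell=0$ and a fixed order suffices for every $\rho$.

\section{Conclusions}\label{sec:conclusion}
On a known strongly connected graph, LTI controllers that exchange auxiliary states can recover the separation principle without any agent knowing another's gains. This holds for all gains in continuous time and for all stabilizing gains in discrete time. For discrete-time plants with nonzero input matrices and no shortcuts, the closed walks of the graph determine how the required order grows with the prescribed rate.

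The orders and bandwidths of the constructions are very large, and we have not optimized their dependence on $n$ and $N$. The lower bound concerns strictly proper LTI controllers. It does not apply to adaptive schemes that compute $G$ online and then reprogram the observers. The least message dimension, switching graphs, and nonlinear feedback laws remain open.

\begin{thebibliography}{99}
\bibitem{wang1973} S.-H. Wang and E.~J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, no.~5, 1973.
\bibitem{wang2020} L.~Wang, D.~Fullmer, F.~Liu, and A.~S. Morse, ``Distributed control of linear multi-channel systems,'' arXiv:1909.11823.
\bibitem{liu2023} F.~Liu, L.~Wang, D.~Fullmer, and A.~S. Morse, ``Distributed feedback control of multi-channel linear systems,'' arXiv:1912.03890.
\bibitem{savas2022} A.~J. Savas, S.~Park, H.~V. Poor, and N.~E. Leonard, ``On separation of distributed estimation and control for LTI systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.
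\bibitem{kim2024} T.~Kim, D.~Lee, and H.~Shim, ``Decentralized design and plug-and-play distributed control for linear multi-channel systems,'' arXiv:2011.09735.
\bibitem{duan2023} P.~Duan, T.~Liu, Y.~Lv, and G.~Wen, ``Cooperative control of multi-channel linear systems with self-organizing private agents,'' arXiv:2305.15195.
\bibitem{fioravanti2024} C.~Fioravanti, E.~Makridis, G.~Oliva, M.~Vrakopoulou, and T.~Charalambous, ``Distributed estimation and control for LTI systems under finite-time agreement,'' \emph{IEEE Trans. Autom. Control}, 2024.
\bibitem{cao2025} G.~Cao and X.~Yin, ``Distributed observer and controller design for linear systems: A separation-based approach,'' arXiv:2512.00393.
\bibitem{zhao2026} R.~Zhao, G.~Yang, B.~Chen, and T.~Parisini, ``Distributed output-feedback control for linear multichannel systems,'' arXiv:2611.18085.
\bibitem{farokhi2013} F.~Farokhi, C.~Langbort, and K.~H. Johansson, ``Optimal structured static state-feedback control design with limited model information for fully-actuated systems,'' arXiv:1112.3839.
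\bibitem{francis1976} B.~A. Francis and W.~M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol.~12, no.~5, 1976.
\bibitem{bai2010} H.~Bai, R.~A. Freeman, and K.~M. Lynch, ``Robust dynamic average consensus of time-varying inputs,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.
\bibitem{joo2016} Y.~Joo, G.~Park, J.~Back, and H.~Shim, ``Embedding internal model in disturbance observer with robust stability,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~10, 2016.
\bibitem{milnor1971} J.~Milnor, \emph{Introduction to Algebraic K-Theory}. Princeton Univ. Press, 1971.
\bibitem{reinschke1988} K.~J. Reinschke, \emph{Multivariable Control: A Graph-Theoretic Approach}. Springer, 1988.
\bibitem{gupta2017} N.~Gupta, J.~Katz, and N.~Chopra, ``Privacy in distributed average consensus,'' \emph{IFAC-PapersOnLine}, vol.~50, no.~1, 2017.
\end{thebibliography}
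\end{document}
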